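# The optimal sample complexity of localized sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localized sketch compresses each of the $J$ row blocks of a data matrix separately. Srinivasa, Davenport and Romberg gave a bound for such sketches that matches dense sketching on incoherent data and grows in proportion to the coherence otherwise. We determine, up to absolute constants, how many rows a locally computed sketch needs for approximate matrix multiplication, as a function of the stable rank $k$, the accuracy $\epsilon$, the failure probability, the number of blocks and the coherence. At constant failure probability, the dense rate $O(k/\epsilon^2)$ is attainable on all inputs exactly when $J=O(k/(\epsilon^2\log 2k))$. The optimal sketch asks each block to share four numbers. We also give a bound for ridge regression that needs no incoherence.

## 1 Introduction

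Sketching replaces a tall matrix by a few linear combinations of its rows. Let $W$ and $Y$ be nonzero matrices with $\widetilde N$ rows, and let $k\ge1$. In approximate matrix multiplication one looks for a matrix $S$ with few rows such that

$$\|(SW)^T(SY)-W^TY\|\le\epsilon\,\alpha\beta,\qquad \alpha^2=\|W\|^2+\frac{\|W\|_F^2}{k},\quad \beta^2=\|Y\|^2+\frac{\|Y\|_F^2}{k}.\tag{1}$$

If both stable ranks are at most $k$, the right side is at most $2\epsilon\|W\|\|Y\|$. A dense Gaussian matrix with $O((k+\log(1/\delta))/\epsilon^2)$ rows satisfies (1) with probability $1-\delta$ [2].

In ridge regression, $x_*$ minimizes $f(x)=\|Ax-b\|^2+\lambda\|x\|^2$, where $\lambda>0$. The sketched solution $\hat x$ minimizes $\|S(Ax-b)\|^2+\lambda\|x\|^2$, and the goal is

$$f(\hat x)\le(1+\epsilon)f(x_*).\tag{2}$$

Dense sketches achieve this for small $\epsilon$ with $O(\mathrm{sd}_\lambda/\epsilon)$ rows, where $\mathrm{sd}_\lambda$ is the statistical dimension [3].

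Suppose now that the rows are held at $J$ sites, in blocks $W_j,Y_j$ of $N$ rows each. If no site may combine its rows with those of another, the sketch has the form

$$S_D=\operatorname{diag}(S_1,\dots,S_J),\qquad S_j\in\mathbb R^{M_j\times N},\quad M_j\ge0.$$

Its sample complexity is $\widetilde M=\sum_jM_j$. Srinivasa, Davenport and Romberg [1] studied this model with Gaussian blocks. Their main theorem asserts (1) with $\widetilde M$ of order

$$\frac{k\log(2/\delta)}{\epsilon^2}\sum_j\Gamma(U_j),\tag{3}$$

where $\Gamma(U_j)$ measures the coherence of the $j$th block of an orthobasis $U$ for $[W\ Y]$. The sum can be as large as $J$, and then nothing is saved over sketching every block to full size. The block sizes also depend on $U$, which no single site knows.

We ask what the best sample complexity is when each site works from its own data and a few shared numbers. We answer with matching upper and lower bounds. Coherence enters only an additive term, and that term disappears if the blocks are chosen centrally.

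### 1.1 Related work

Two earlier methods give local sketches without incoherence. At constant failure probability, sampling rows by squared length uses $O(k\log(2k)/\epsilon^2)$ rows [5, 6]. The singular value sampling of Huang, Lin, Zhang and Zhang [4] is the closest prior result. Translated to (1), it uses $O(k\sqrt{J\log d}/\epsilon)$ rows for inputs with $d$ columns. The idea that local singular vectors lead to a $\sqrt J/\epsilon$ rate is theirs. Our bound has no dependence on $d$, improves on the better of these two bounds by a factor of order $\log k$ over a range of $J$, and is optimal throughout.

Local subspace embeddings, whose size depends on the rank and carries logarithmic factors, appear in [7, 8]. In particular, Ghadiri et al. [7] draw random combinations of rows from blocks sampled by leverage score. With access to all the data, Cohen, Nelson and Woodruff [2] select $O(k/\epsilon^2)$ weighted rows satisfying (1), building on [12].

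Treating a dominant subspace exactly and sketching the remainder is the principle behind Hutch++ [9]. Our concentration lemma adapts the creation and annihilation operator method of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [10], and a related method appears in [11]. Bounds of the same type for matrices with independent entries are in [14]. We claim no novelty for these techniques. Our contribution is the exact rate and the lower bound that certifies it.

## 2 Main results

Throughout, $0<\epsilon,\delta\le1/2$, and $\gtrsim$ and $O(\cdot)$ hide absolute constants.

### 2.1 Stable rank, statistical dimension, coherence and locality

**Stable rank and statistical dimension:** Write $\sigma_i(\cdot)$ for the singular values in decreasing order, extended by zeros. The stable rank of $W$ is $\|W\|_F^2/\|W\|^2$, and $\mathrm{sd}_\lambda=\sum_i\sigma_i^2(A)/(\sigma_i^2(A)+\lambda)$.

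**Coherence:** The pair $(W,Y)$ has *coherence at most* $\mu\ge1$ if

$$\sum_j\|U_j\|^2\le\mu .$$

Every input satisfies this with $\mu=J$.

In [1], $\Gamma(U_j)$ is the smaller of $\|U_j\|^2$ and $N\|U_j\|_\infty^2$, with the entrywise maximum norm. The second option is not valid without the logarithmic factors that appear in the appendix of [1] but not in (3). To see this, let $W=Y$ be a normalized $k\times k$ Hadamard matrix and $N=1$. Then $\Gamma(U_j)=1/k$, so the prescribed $M_j$ do not grow with $k$, while the error $\max_j|\chi^2_{M_j}/M_j-1|$ diverges. We therefore compare with (3) for $\Gamma(U_j)=\|U_j\|^2$.

**Local rules:** A *local rule* computes each $S_j$, including its number of rows, from $j$, the block $(W_j,Y_j)$, a random seed shared by all sites, and the singular values of all the $W_i$ and $Y_i$. It may be biased, and its blocks may be correlated.

**The sketch:** Our rule has two parameters, an integer $r\ge0$ and a real $m\ge0$.

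1. Site $j$ computes an orthobasis $Q_j$ for the span of the top $r$ left singular vectors of $W_j$ and of $Y_j$. Let $P_j=Q_jQ_j^T$.
2. Using the four denominators below, which are its only global information, it sets $m_j=m\pi_j$, where (with $0/0=0$)
$$\pi_j=\frac{\|W_j\|_F^2}{\|W\|_F^2}+\frac{\|Y_j\|_F^2}{\|Y\|_F^2}+\frac{\sigma_{r+1}^2(W_j)}{\sum_i\sigma_{r+1}^2(W_i)}+\frac{\sigma_{r+1}^2(Y_j)}{\sum_i\sigma_{r+1}^2(Y_i)}.$$
3. Independently of the other sites, it draws $n_j\in\{\lfloor m_j\rfloor,\lceil m_j\rceil\}$ with mean $m_j$, and then a standard Gaussian matrix $G_j\in\mathbb R^{n_j\times N}$. It uses
$$S_j=\begin{bmatrix}Q_j^T\\ m_j^{-1/2}G_j(I-P_j)\end{bmatrix},\tag{4}$$
omitting the lower part when $n_j=0$.

Since $\sum_j\pi_j\le4$, we have $\mathbb E\widetilde M\le2Jr+4m$.

### 2.2 Sample complexity bounds

#### Localized matrix multiplication

Put $L=\log(2k/\delta)$ and $\bar\mu=\min\{\mu,k\}$. Define $\mathcal R=\mathcal R_1+\mathcal R_2$ by

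$$\mathcal R_1=\min\Big\{\frac{k\sqrt J}{\epsilon},\frac k{\epsilon^2}\Big\},\qquad
\mathcal R_2=\min\Big\{\frac{\bar\mu L}{\epsilon^2},\ \frac{\sqrt{JkL}}{\epsilon},\ \Big(\frac{Jk}{\epsilon}\Big)^{2/3}L^{1/3},\ \frac{Jk}{\epsilon}\Big\}.$$

**Theorem 1.** *There are $r$ and $m$, depending only on $J,k,\mu,\epsilon,\delta$, such that for every $(W,Y)$ of coherence at most $\mu$, the sketch (4) satisfies (1) with probability at least $1-\delta$ and has $\mathbb E\widetilde M=O(\mathcal R)$. With $r=0$, so that all blocks are Gaussian, the same guarantee holds with $\mathbb E\widetilde M=O((k+\bar\mu L)/\epsilon^2)$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $J,k\ge1$, $\mu\ge2$ and $\epsilon,\delta\le c$. Suppose that on every input of coherence at most $\mu$, a local rule satisfies (1) with probability at least $1-\delta$ and has $\mathbb E\widetilde M\le M$. Then $M\gtrsim\mathcal R$.*

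Even with Gaussian blocks, the product $\mu k\log(2/\delta)$ in (3) becomes the sum $k+\bar\mu L$. For unrestricted inputs and $L\le k$, the optimal rate has four regimes.

| Number of blocks | Optimal sample complexity |
|---|---|
| $J\le1/\epsilon^2$ | $k\sqrt J/\epsilon$ |
| $1/\epsilon^2\le J\le k/(L\epsilon^2)$ | $k/\epsilon^2$ |
| $k/(L\epsilon^2)\le J\le kL/\epsilon^2$ | $\sqrt{JkL}/\epsilon$ |
| $J\ge kL/\epsilon^2$ | $kL/\epsilon^2$ |

The next statement shows that $\mathcal R_1$ comes from the block diagonal shape, while $\mathcal R_2$ comes from locality.

**Proposition 3.** *Every $(W,Y)$ admits a block diagonal matrix with $O(\mathcal R_1)$ rows satisfying (1). For $\epsilon\le1/6$, some inputs require $\Omega(\mathcal R_1)$ rows.*

#### Localized ridge regression

As in [1], the sites now need information about the geometry of $A$. We assume that they share a square matrix $H$ with $\frac12I\preceq H^T(A^TA+\lambda I)H\preceq I$. The cost of producing $H$ is not counted.

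**Theorem 4.** *Let $k\ge\max\{1,\mathrm{sd}_\lambda\}$, and let $(A,A)$ have coherence at most $\mu$. There is a block diagonal sketch, with $S_j$ computed from $A_j$, $b_j$, $H$ and $O(1)$ shared numbers, that satisfies (2) with probability at least $0.9$ and has*

$$\mathbb E\widetilde M=O\Big(k\min\Big\{\sqrt{J/\epsilon},\ 1/\epsilon\Big\}+\min\Big\{\bar\mu\log 2k,\ \sqrt{Jk\log 2k}\Big\}\Big).$$

The corresponding bound in [1] is of order $\mu\,\mathrm{sd}_\lambda/\epsilon$, with $\mu$ the coherence of $[A\ b]$. Theorem 4 gives $O(k/\epsilon)$ on every input whenever $J\le k/(\epsilon^2\log2k)$ or $\epsilon\le1/\log 2k$.

## 3 Proof sketch

Both bounds depend on one scale $s\in[\epsilon,\bar\mu]$. With $\nu=\min\{1,s\}$,

$$\mathcal R_1=\max_s\min\Big\{\frac{Jk}s,\frac{\nu k}{\epsilon^2}\Big\},\qquad
\mathcal R_2=\max_s\min\Big\{\frac{Jk}s,\frac{\nu sL}{\epsilon^2}\Big\}.\tag{5}$$

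The first maximum is attained at $s=\min\{1,\epsilon\sqrt J\}$. The second is at least $v$ exactly when $\max\{\epsilon,\,v\epsilon^2/L,\,\epsilon\sqrt{v/L}\}\le\min\{\bar\mu,\,Jk/v\}$, and this rearranges to $v\le\mathcal R_2$.

### 3.1 The upper bound

After normalization, the squared spectral norms of the blocks sum to at most $\bar\mu$. Sending $O(k/s)$ directions exactly from each site lowers this sum to $s$. The remainder can then be sketched with a number of Gaussian rows proportional to

$$\Phi(s)=\nu(k+sL)/\epsilon^2 .$$

Here the logarithm multiplies $s$ rather than $k$. Balancing $Jk/s$ against $\Phi(s)$ gives Theorem 1 (Appendix A).

### 3.2 The lower bound

We split the sites into about $\max\{1,s\}$ groups acting on disjoint columns. Each site receives a random member of a family of well separated subspaces of dimension about $k/s$. A site that sends few rows makes an error inside its own subspace, so its errors on different inputs are far apart. Once the seed is fixed, the errors of different sites are independent. Sudakov's inequality shows that they align often enough for some group to fail (Appendix B).

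## 4 Conclusion

Theorems 1 and 2 determine the sample complexity of local rules for matrix multiplication, up to constants, for all small $\epsilon,\delta$ and all $\mu\ge2$. They count rows, and we make no claim about running time, since (4) uses a truncated SVD of each block. We have not shown that Theorem 4 is optimal. It also remains open how much interaction between the sites is needed to remove the term $\mathcal R_2$.

## Appendix A. Proof of Theorem 1

### A.1 Tail bound for independent Gaussian rows

**Lemma 5.** *Let $x_i=V_ig_i$ be a finite family, where the $g_i$ are independent standard Gaussian vectors, and let $\Sigma=\sum_iV_iV_i^T$. Let $q\ge1$ be an integer and $0<\tau\le\rho$. Suppose that*

$$\|\Sigma\|\le\rho,\qquad\|V_i\|_F^2\le\tau,\qquad\|V_i\|^2\le\tau/(2q).$$

*Then $\Delta=\sum_ix_ix_i^T-\Sigma$ satisfies $\mathbb P(\|\Delta\|>20\sqrt{\rho\tau})\le e^{-2q}\operatorname{tr}\Sigma/\rho$.*

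*Proof.* Following [10], we work with vector-valued polynomials in the coordinates $g_{ia}$, under the Gaussian $L^2$ inner product. Let $\partial_{ia}$ be the partial derivative, $\partial_{ia}^*=g_{ia}-\partial_{ia}$ its adjoint, and $\nabla_i$ the gradient in $g_i$. Integration by parts gives, for scalar polynomials,

$$\mathbb E[\partial_{ia}^*\phi\;\partial_{lb}^*\psi]=\mathbf 1_{(i,a)=(l,b)}\,\mathbb E[\phi\psi]+\mathbb E[\partial_{lb}\phi\;\partial_{ia}\psi].\tag{6}$$

The Hermite expansion gives

$$\sum_{i,a}\|\partial_{ia}f\|^2\le2q\|f\|^2\qquad\text{if }\deg f\le2q.\tag{7}$$

Let $v_{ia}$ be the columns of $V_i$, and define

$$(\mathcal Af)_i=\sum_a\partial_{ia}(v_{ia}^Tf),\qquad(\mathcal Bf)_i=\sum_a\partial_{ia}^*(v_{ia}^Tf).$$

Then $x_i^Tf=(\mathcal Af+\mathcal Bf)_i$. Let $f,f',\phi$ have degree at most $2q$. By (6),

$$\langle\mathcal Bf,\mathcal Bf'\rangle-\langle f,\Sigma f'\rangle=\sum_{i,a,b}\mathbb E\big[(v_{ia}^T\partial_{ib}f)(v_{ib}^T\partial_{ia}f')\big].$$

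By (7), $\sum_{i,b}\|V_i^T\partial_{ib}f\|^2\le\tau\|f\|^2$. Cauchy–Schwarz therefore bounds the right side in absolute value by $\tau\|f\|\|f'\|$. In particular, $\|\mathcal Bf\|^2\le2\rho\|f\|^2$.

Next, $\mathcal A^*\phi=\sum_{i,a}v_{ia}\partial_{ia}^*\phi_i$, so (6) gives

$$\|\mathcal A^*\phi\|^2=\sum_i\|V_i\|_F^2\|\phi_i\|^2+\sum_{i,l}\langle V_i\nabla_i\phi_l,\,V_l\nabla_l\phi_i\rangle .$$

The last sum is at most $\sum_{i,l}\|V_i\nabla_i\phi_l\|^2\le\tau\|\phi\|^2$, by (7). Hence $\|\mathcal A^*\phi\|^2\le2\tau\|\phi\|^2$. Taking $\phi=\mathcal Af$ and using $\|\mathcal Af\|^2=\langle f,\mathcal A^*\mathcal Af\rangle$ gives $\|\mathcal Af\|^2\le2\tau\|f\|^2$.

Expanding $\langle f',\Delta f\rangle=\langle(\mathcal A+\mathcal B)f',(\mathcal A+\mathcal B)f\rangle-\langle f',\Sigma f\rangle$, we obtain

$$|\langle f',\Delta f\rangle|\le(3\tau+4\sqrt{\rho\tau})\|f\|\|f'\|\le\theta\|f\|\|f'\|,\qquad\theta=7\sqrt{\rho\tau}.$$

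Apply this with $f=\Delta^uz$ and $f'=\Delta^{u+1}z$, for $1\le u<q$ and each standard basis vector $z$. It follows that $\mathbb E\|\Delta^q\|_F^2\le\theta^{2q-2}\,\mathbb E\|\Delta\|_F^2$. Moreover,

$$\mathbb E\|\Delta\|_F^2=\sum_i\big(\|V_i\|_F^4+\|V_iV_i^T\|_F^2\big)\le2\tau\operatorname{tr}\Sigma .$$

Markov's inequality at the level $e\theta<20\sqrt{\rho\tau}$ completes the proof. ∎

We also use Minsker's intrinsic Bernstein inequality [6, Theorem 7.7.1], applied to both signs. Let $X_j$ be independent, centered and symmetric, with $\|X_j\|\le\kappa$ and $\sum_j\mathbb EX_j^2\preceq V$. Then for $u\ge\|V\|^{1/2}+\kappa/3$,

$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge u\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+\kappa u/3}\Big).\tag{8}$$

### A.2 The matrix product guarantee

**Lemma 6.** *Let $(W,Y)$ have coherence at most $\mu$. Suppose that $\epsilon\le s\le k$, that $s\ge\min\{\mu,k/(r+1)\}$, and that $m\ge C_0\Phi(s)$ with $C_0=25600$. Then (4) satisfies (1) with probability at least $1-\delta$. This remains true if the ranges of the $Q_j$ are enlarged deterministically.*

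*Proof.* We have $\sigma_{r+1}^2(W_j)\le\|W_j\|_F^2/(r+1)$. Also $\|W_j\|\le\|U_j\|\|W\|$, because $W_j=U_jU^TW$. Hence $\sum_j\sigma_{r+1}^2(W_j)\le s\alpha^2$, and the same argument applies to $Y$.

Set $Z=2^{-1/2}[\,W/\alpha\ \ Y/\beta\,]$, $Z_j'=(I-P_j)Z_j$ and $\Sigma=\sum_jZ_j'^TZ_j'$. Since $\|Z\|\le1$, $\|Z\|_F^2\le k$ and $\sum_j\|Z_j'\|^2\le s$, the definition of $\pi_j$ gives

$$\|Z_j'\|_F^2\le k\pi_j,\qquad\|Z_j'\|^2\le s\pi_j,\qquad\|\Sigma\|\le\nu,\qquad\operatorname{tr}\Sigma\le k.\tag{9}$$

Blocks with $\pi_j=0$ are zero and can be ignored.

The error matrix in (1) is $2\alpha\beta$ times an off-diagonal block of $Z^T(S_D^TS_D-I)Z=\Delta_1+\Delta_2$, where

$$\Delta_1=\sum_j\frac{n_j-m_j}{m_j}Z_j'^TZ_j',\qquad\Delta_2=\sum_j\frac1{m_j}Z_j'^T(G_j^TG_j-n_jI)Z_j'.$$

It suffices to bound each by $\epsilon/4$. Put $\ell=k/s+L\ge2$. Then

$$m\ge C_0\nu s\ell/\epsilon^2,\qquad\nu\ge\epsilon,\qquad k/\nu\le ke^{k/s}=\delta e^\ell/2 .$$

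By (9), the summands of $\Delta_1$ have norm at most $s/m$. Since $\operatorname{Var}n_j\le m_j$, their second moments sum to at most $(s/m)\Sigma$. Let $V$ be $s/m$ times the matrix obtained from $\Sigma$ by raising one largest eigenvalue to $\nu$. Then $\|V\|=s\nu/m\le\epsilon^2/C_0$, $\operatorname{tr}V/\|V\|\le2k/\nu$ and $s/m\le\epsilon/C_0$. So (8) applies with $u=\epsilon/4$:

$$\mathbb P(\|\Delta_1\|\ge\epsilon/4)\le\frac{16k}\nu\exp\Big(-\frac{m\epsilon^2}{64s\nu}\Big)\le8\delta e^{-399\ell}\le\frac\delta2 .$$

Now condition on values $(n_j)$ with $\|\Delta_1\|<\epsilon/4$. Apply Lemma 5 with $n_j$ copies of $m_j^{-1/2}Z_j'^T$ for each $j$, and with

$$\rho=2\nu,\qquad\tau=\frac{\epsilon^2}{12800\,\nu},\qquad q=\lceil\ell/2\rceil .$$

The covariances sum to $\Sigma+\Delta_1$, whose norm is at most $\rho$. The other hypotheses follow from (9), because $\max\{k,2qs\}/m\le2s\ell/m\le\tau$.

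Since $20\sqrt{\rho\tau}=\epsilon/4$, the conditional probability that $\|\Delta_2\|>\epsilon/4$ is at most $e^{-\ell}\operatorname{tr}(\Sigma+\Delta_1)/(2\nu)$. This quantity is always nonnegative, and its mean is at most $e^{-\ell}k/(2\nu)\le\delta/4$. ∎

### A.3 Choice of parameters

Taking $r=0$ and $s=\bar\mu$ in Lemma 6 proves the last assertion of Theorem 1.

For the first assertion, note that $\Phi$ is continuous and increasing. By (5), $\min\{Jk/s,\Phi(s)\}\le\mathcal R$ on $[\epsilon,\bar\mu]$. There are three cases.

- If $\Phi(\bar\mu)\le Jk/\bar\mu$, take $r=0$ and $m=C_0\Phi(\bar\mu)$. Lemma 6 applies, and $\mathbb E\widetilde M\le4C_0\mathcal R$.
- If $\Phi(\epsilon)\ge Jk/\epsilon$, take $r=\lfloor k/\epsilon\rfloor$ and $m=0$. The error is at most $\sum_j\sigma_{r+1}(W_j)\sigma_{r+1}(Y_j)\le k\alpha\beta/(r+1)\le\epsilon\alpha\beta$, and $\widetilde M\le2\mathcal R$.
- Otherwise $Jk/s=\Phi(s)$ for some $s\in[\epsilon,\bar\mu]$. Take $r=\lfloor k/s\rfloor$ and $m=C_0\Phi(s)$. Lemma 6 applies, and $\mathbb E\widetilde M\le(2+4C_0)\mathcal R$. ∎

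## Appendix B. Proof of Theorem 2

### B.1 Three preliminary facts

**Separated subspaces.** For $r\ge1$ and $D=200r$, there are $2^r$ matrices $B_a\in\mathbb R^{r\times D}$ with orthonormal rows such that $\|B_aB_b^T\|\le1/2$ for $a\ne b$.

Indeed, choose them independently and uniformly. For fixed unit vectors $x,y$, the spherical cap bound gives $\mathbb P(x^TB_aB_b^Ty>1/4)\le e^{-D/32}$. The norm is at most twice the maximum over $x,y$ in a $1/4$-net of size $9^r$. A union bound now suffices, since $4^r81^re^{-D/32}<1$.

Consequently, for $a\neq b$ and all $x,y\in\mathbb R^r$,

$$\|B_a^Tx-B_b^Ty\|^2\ge\tfrac12(\|x\|^2+\|y\|^2).\tag{10}$$

**Random signs.** Let $X=\sum_j\xi_jv_j$, with independent uniform signs $\xi_j$ and Euclidean vectors $v_j$. Expansion gives $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By the Paley–Zygmund inequality,

$$\mathbb P\Big(\|X\|^2\ge\tfrac14\sum_j\|v_j\|^2\Big)\ge\tfrac3{16}.\tag{11}$$

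**Alignment.** Let $w\in\mathbb R^D$, let $\mathcal V_i\subset\mathbb R^D$ be finite nonempty sets, and let $\gamma$ be a standard Gaussian vector. Testing against $\gamma$ and using $\mathbb E\|\gamma\|\le\sqrt D$ gives

$$\max_{v_i\in\mathcal V_i}\Big\|w+\sum_iv_i\Big\|\ge\frac1{\sqrt D}\sum_i\mathbb E\max_{v\in\mathcal V_i}\langle v,\gamma\rangle.\tag{12}$$

Every term on the right is nonnegative. By Sudakov's inequality [13], the $i$th expectation is $\gtrsim\eta\sqrt{\log n}$ if $\mathcal V_i$ contains $n$ points at mutual distance at least $\eta$.

### B.2 The error of one group

**Lemma 7.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $t,r,p$ be positive integers with $p\le tr$, and let $K=2^{\lceil p/t\rceil}\le2^r$. For $j\le t$ and $a\le K$, let $T_j(a)$ be symmetric $r\times r$ matrices with*

$$\frac1K\sum_{j,a}\operatorname{rank}T_j(a)\le\frac{tr}8 .$$

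*Let $a_1,\dots,a_t$ be independent and uniform in $\{1,\dots,K\}$. For a fixed matrix $\Xi_0$, put $\Xi=\Xi_0+\sum_j(T_j(a_j)-I)B_{a_j}$. Then:*

*(a) $\mathbb P\big(\|\Xi\|\ge c_1\sqrt{tp/r}\big)\ge e^{-3p}$.*

*(b) If $p=1$, then $\mathbb P\big(\|\Xi\|\ge c_1\sqrt t\big)\ge e^{-3}$.*

*Proof.* Let $\Pi_j(a)$ be the orthogonal projection onto the kernel of $T_j(a)$. Then $\|(T_j(a)-I)x\|\ge\|\Pi_j(a)x\|$ for all $x$.

(a) Summing $1-\|\Pi_j(a)z\|^2$ over the standard basis vectors $z$ gives $\operatorname{rank}T_j(a)$. Hence for some such $z$, the average of this quantity over $(j,a)$ is at most $1/8$.

Call $(j,a)$ *bad* if $\|\Pi_j(a)z\|^2<1/2$. At most a quarter of the pairs are bad. So at least $t/2$ indices $j$ belong to fewer than $K/2$ bad pairs, and we call these indices *good*.

Put $u_j(a)=B_a^T(T_j(a)-I)z$, so that $\Xi^Tz=\Xi_0^Tz+\sum_ju_j(a_j)$. For good $j$, (10) shows that at least $K/2+1\ge\sqrt K$ of the vectors $u_j(a)$ are at mutual distance at least $1/\sqrt2$.

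Suppose first that $p\ge t/2$. By (12), some value of $(a_1,\dots,a_t)$ gives

$$\|\Xi^Tz\|\gtrsim t\sqrt{\log K/D}\gtrsim\sqrt{tp/r}.$$

This value has probability $K^{-t}\ge2^{-p-t}\ge e^{-3p}$.

Suppose next that $p<t/2$. Then $K=2$, and $u_j(a_j)=\bar u_j+\xi_jv_j$ with independent uniform signs $\xi_j$. For good $j$ we have $\|v_j\|^2\ge1/8$.

Choose $p$ disjoint sets of good indices, each of size at least $t/(4p)$. Let $X_i$ be the sum of $\xi_jv_j$ over the $i$th set. Then $\Xi^Tz=w+\sum_iX_i$, where $w,X_1,\dots,X_p$ are independent. By (11), with probability at least $(3/16)^p$, every $X_i$ has $\|X_i\|^2\ge t/(128p)$.

Multiplying the $X_i$ by fresh independent signs does not change the distribution of the sum. On the event just described, (12) with $\mathcal V_i=\{X_i,-X_i\}$ shows that one of the $2^p$ sign patterns gives norm $\gtrsim p\sqrt{t/(pD)}\gtrsim\sqrt{tp/r}$. The total probability is at least $(3/32)^p\ge e^{-3p}$.

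(b) Here $K=2$. Write $\Xi=\bar\Xi+\sum_j\xi_jF_j$, where $2F_j=(T_j(1)-I)B_1-(T_j(2)-I)B_2$. Applying (10) to each row gives

$$\sum_j\|F_j\|_F^2\ge\frac18\sum_{j,a}\big(r-\operatorname{rank}T_j(a)\big)\ge\frac{tr}8 .$$

By (11) and the symmetry of the signed sum, $\|\Xi\|_F^2\ge tr/32$ with probability at least $3/32\ge e^{-3}$. Since $\Xi$ has $r$ rows, this implies $\|\Xi\|^2\ge t/32$. ∎

### B.3 The hard inputs

Fix positive integers $h,t,r,p$ with

$$h(t+1)\le J,\qquad2h\le\mu,\qquad p\le tr.\tag{13}$$

Form $h$ groups of $t+1$ sites. Each group has its own $r$ columns of $W$ and its own $D$ columns of $Y$, and its blocks vanish on all other columns. On these columns, one *anchor* site holds $[W_j\ Y_j]=\sqrt{2t}\,I_{r+D}$. Each of the other $t$ sites holds $[I_r\ B_{a_j}]$. The labels $a_j$ are independent and uniform as in Lemma 7. Unused sites hold zero, and zero rows pad all blocks to a common height.

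The Gram matrix of $[W\ Y]$ is at least $2tI$, and $\|[I_r\ B_a]\|^2=2$. So $\|U_j\|^2\le1/t$ at each labelled site, while $\|U_j\|^2\le1$ at each anchor. The coherence is therefore at most $2h\le\mu$.

Both $W$ and $Y$ have squared spectral norm at most $3t$ and squared Frobenius norm at most $401htr$. Hence

$$\epsilon\alpha\beta\le\eta:=404\,\epsilon t\max\{1,hr/k\}.$$

The singular values of the blocks do not depend on the labels. Once the seed is fixed, a local rule therefore makes $S_j$ a function of $a_j$ alone, and makes it constant at an anchor. The error matrix in (1) is block diagonal over the groups. Its diagonal blocks are independent, and each has the form $\Xi$ of Lemma 7. Here $T_j(a)$ is the leading $r\times r$ submatrix of $S_j^TS_j$, so its rank is at most $M_j$.

Suppose that $M\le htr/32$. With probability at least $1/2$ over the seed, the mean of $\widetilde M$ over the labels is at most $htr/16$. For such a seed, at least $h/2$ groups satisfy the rank hypothesis of Lemma 7. Suppose also that

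$$c_1\sqrt{tp/r}>\eta,\qquad\text{or}\qquad p=1\text{ and }c_1\sqrt t>\eta.\tag{14}$$

Then each of these groups independently violates (1) with probability at least $e^{-3p}$. The overall failure probability is at least

$$\tfrac12\big(1-\exp(-he^{-3p}/2)\big)\ge\min\{1/4,\ he^{-3p}/8\}.$$

For $\delta<1/4$ we have shown that

$$\text{(13), (14) and }he^{-3p}>8\delta\quad\text{imply}\quad M>htr/32.\tag{15}$$

### B.4 Choice of parameters

Let $c=c_1/1000$ and $\epsilon,\delta\le c$.

If $J=1$, take $W=Y=I_r$ with $r=\lfloor k/(2\epsilon)\rfloor$. Then $\epsilon\alpha\beta<1$, so a successful sketch has rank $r$. Since $\mathcal R\le2k/\epsilon$, the theorem follows. Assume from now on that $J\ge2$.

**The term $\mathcal R_1$.** Take

$$h=p=1,\qquad t=\min\{J-1,\lfloor c^2/\epsilon^2\rfloor\},\qquad r=\lfloor ck/(\epsilon\sqrt t)\rfloor .$$

These are positive integers satisfying (13). We have $\eta\le404c\sqrt t<c_1\sqrt t$ and $e^{-3}>8\delta$. By (15), $M\gtrsim k\sqrt t/\epsilon\gtrsim\mathcal R_1$.

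**The term $\mathcal R_2$.** Take a maximizer $s$ for $\mathcal R_2$ in (5) and replace it by $\max\{s,\epsilon/c\}$, which is still at most $\bar\mu$. Then $\nu\ge\epsilon/c$ and

$$v:=\min\{Jk/s,\ \nu sL/\epsilon^2\}\ge c\,\mathcal R_2 .$$

If $v\le12\mathcal R_1$, we are done. Otherwise $v>12\min\{Jk/s,\nu k/\epsilon^2\}$ by (5). This forces

$$L>12k/s,\qquad J>12\nu s/\epsilon^2\ge12\max\{1,s\}.$$

Set $r=\lfloor k/s\rfloor$, $h=\max\{1,\lfloor s/2\rfloor\}$ and $p_0=\lfloor L/6\rfloor$, so that $p_0\ge r\ge1$. Then set

$$t=\Big\lfloor\min\Big\{\frac J{2h},\frac{c^2\nu^2p_0}{r\epsilon^2}\Big\}\Big\rfloor\ge1,\qquad p=\min\{p_0,tr\}.$$

Condition (13) holds. Since $hr/k\le1/\nu$, we have $\eta\le404\,t\epsilon/\nu$. On the other hand,

$$c_1\sqrt{tp/r}=c_1t\min\Big\{1,\sqrt{p_0/(tr)}\Big\}\ge\frac{c_1t\epsilon}{c\nu}=\frac{1000\,t\epsilon}\nu ,$$

so (14) holds.

Finally, $h\ge\max\{1,s\}/4$, and $e^{L/2}>e^{6k/s}>64k/s$ because $k/s\ge1$. Thus

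$$he^{-3p}\ge(s/4)e^{-L/2}>16ke^{-L}=8\delta .$$

Now (15) applies. Using $h\nu^2\ge\nu s/4$, we obtain

$$M\gtrsim\min\{Jr,\ h\nu^2p_0/\epsilon^2\}\gtrsim v\gtrsim\mathcal R_2 .\qquad∎$$

## Appendix C. Proof of Proposition 3

We use the following result [2, Section 4]. For every pair of matrices, every $k\ge1$ and every $\epsilon\in(0,1/2)$, some diagonal matrix with $O(k/\epsilon^2)$ nonzero entries satisfies (1). This gives the upper bound when $J\ge\epsilon^{-2}$.

Otherwise let $s=\epsilon\sqrt J$ and $r=\lfloor k/s\rfloor$. Let $W',Y'$ have blocks $(I-P_j)W_j$ and $(I-P_j)Y_j$, with $P_j$ as in (4). Then $\|W'\|^2\le s\alpha^2$ and $\|W'\|_F^2\le k\alpha^2$, and similarly for $Y'$.

Apply the cited result to $W',Y'$ with parameters $k/s$ and $\epsilon/(4s)$. Use the nonzero rows of the resulting diagonal blocks in place of $m_j^{-1/2}G_j$ in (4). The error is at most $\epsilon\alpha\beta/2$, and the number of rows is at most $2Jr+O(ks/\epsilon^2)=O(k\sqrt J/\epsilon)$.

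For the lower bound, let $t=\min\{J,\lfloor1/(36\epsilon^2)\rfloor\}$ and $r=\lfloor k/(3\epsilon\sqrt t)\rfloor\ge k$. On the first $t$ sites take $W_j=I_r$ and $Y=I_{tr}$, and let the other blocks be zero. Then $\epsilon\alpha\beta\le2\epsilon tr/k\le\frac23\sqrt t$.

The error matrix $[\,S_1^TS_1-I\ \cdots\ S_t^TS_t-I\,]$ has $r$ rows and squared Frobenius norm at least $tr-\widetilde M$. If $\widetilde M\le tr/2$, its spectral norm is at least $\sqrt{t/2}>\frac23\sqrt t$. Hence (1) requires $\widetilde M>tr/2\gtrsim\mathcal R_1$. ∎

## Appendix D. Proof of Theorem 4

Apply (4) to $W=Y=AH$. The assumption on $H$ gives $\|W\|\le1$ and $\|W\|_F^2\le\mathrm{sd}_\lambda\le k$.

Let $L=\log(40k)\le4k$ and $s=\min\{\bar\mu,\sqrt{Jk/L}\}\ge1/2$. Take $r=0$ if $s=\bar\mu$, and $r=\lfloor k/s\rfloor$ otherwise. In both cases $Jr\le sL$. Put

$$\theta=\min\{1,\sqrt{J\epsilon}\},\qquad m=64C_0(k+sL)+1280\,k\theta/\epsilon .$$

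If $\theta<1$, enlarge the range of $Q_j$ to contain $b_j$ and the top $\lfloor2k\rfloor+\lceil k/\theta\rceil$ left singular vectors of $A_j$. This adds $O(Jk/\theta)=O(k\theta/\epsilon)$ rows. Thus $\mathbb E\widetilde M=O(k\theta/\epsilon+sL)$, which is the stated bound.

Let $\Delta=W^T(S_D^TS_D-I)W$. Lemma 6, with accuracy $1/8$ and failure probability $1/20$, gives $\|\Delta\|\le1/4$ with probability at least $0.95$.

**The residual.** Let $v=b-Ax_*$ and $v_j'=(I-P_j)v_j$. We claim that

$$\sum_j\|v_j'\|^2\le2\theta f(x_*).\tag{16}$$

This is clear if $\theta=1$. Otherwise, split the SVD of $A$ at the level $\sigma^2=\lambda$. This gives $A=A'+A''$ with $\operatorname{rank}A'\le2k$ and $\|A''\|_F^2\le2\lambda k$. By Weyl's inequality, $\|(I-P_j)A_j\|^2\le\theta\|A_j''\|_F^2/k$. Since $v_j'=-(I-P_j)A_jx_*$, the sum in (16) is at most $2\theta\lambda\|x_*\|^2\le2\theta f(x_*)$.

Let $z=W^T(S_D^TS_D-I)v$. Site $j$ contributes $m_j^{-1}$ times a sum of $n_j$ independent copies of $\zeta_j=W_j^T(I-P_j)gg^Tv_j'$, minus $\mathbb E\zeta_j$, where $g$ is standard Gaussian. Sites with $W_j=0$ contribute nothing. The contributions are independent and centered.

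We have $\operatorname{Var}n_j\le m_j$ and $m_j\ge2m\|W_j\|_F^2/k$. Together with (16), these give

$$\mathbb E\|z\|^2\le\sum_j\frac{\mathbb E\|\zeta_j\|^2}{m_j}\le\sum_j\frac{3\|W_j\|_F^2\|v_j'\|^2}{m_j}\le\frac{4k\theta}mf(x_*).$$

By Markov's inequality, $16\|z\|^2\le\epsilon f(x_*)$ with probability at least $0.95$.

**The solution.** Write $\hat x-x_*=Hy$ and $F=H^T(A^TA+\lambda I)H$. Since $A^Tv=\lambda x_*$, the sketched normal equations become $(F+\Delta)y=z$. When both events above occur, $F+\Delta\succeq I/4$, and so

$$f(\hat x)-f(x_*)=y^TFy\le\|y\|^2\le16\|z\|^2\le\epsilon f(x_*).\qquad∎$$
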